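\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gB}{\mathcal B}
\newcommand{\gT}{\mathcal T}
\newcommand{\gN}{\mathcal N}
\newcommand{\sU}{\mathsf U}
\newcommand{\EB}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\RB}{\mathbb R}
\newcommand{\GB}{\mathbb G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat F}
\newcommand{\hq}{\widehat q}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\Winf}{\overline W_\infty}
\newcommand{\risk}{\mathfrak R}
\newcommand{\cd}{\stackrel{d}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
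\newtheorem{assumption}{Assumption}

\title{Statistical Efficiency and Inference of Distributional\\
Reinforcement Learning at Extreme Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far into its tail a return distribution can be learned. We consider policy evaluation in a tabular Markov decision process with discount factor $\gamma$, unknown transitions, unknown reward distributions and $n$ samples per state--action pair. We show that the certainty-equivalence estimator, which fits no tail model, is accurate at probabilities far below $1/n$. For arbitrary rewards with bounded densities and finite means, we characterize the local minimax relative error at every probability level up to logarithmic factors and show that the estimator attains it. For Gaussian rewards with a common variance, the smallest estimable probability is $n^{-1/(1-\gamma^2)+o(1)}$. For bounded rewards whose densities behave like a $\mathrm{Beta}(\alpha,\alpha)$ density, it is
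\[
\exp\Big\{-\frac{(1+o(1))\log^2n}{2\alpha\log(1/\gamma)}\Big\}.
\]
In the latter case we prove an exact dichotomy. Above an explicit threshold, the estimated tail probabilities and quantiles are asymptotically normal and semiparametrically efficient. At or below it, no estimator of the tail probability is consistent in ratio. We also find the minimax rate in the $W_\infty$ metric, which is parametric if and only if $\alpha<2$. In that regime the entire quantile function satisfies an efficient central limit theorem in the supremum norm. A quantile fixed point with $\widetilde O(\sqrt n)$ logit-spaced levels inherits these limit theorems, whereas equally weighted quantiles cannot reach a polynomial $W_\infty$ rate with polynomially many atoms.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Reinforcement learning usually scores a policy by its expected return. In medicine, finance and safety-critical control, however, a decision often turns on outcomes that are both unlikely and costly. Distributional reinforcement learning \citep{bdm,bdr} models the whole law of the return, commonly through a finite set of quantiles \citep{dabney}. Access to tail risk is one of the main reasons for using it.

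Inference for quantile methods has so far been developed at fixed levels. \citet{cpz} asked whether these methods allow efficient inference on return distributions. With $n$ samples per state--action pair and $m$ equally weighted quantiles, they established asymptotic normality and efficiency for fixed $m$. They also showed that the variances of smooth functionals tend to the nonparametric bound as $m\to\infty$. Their $W_\infty$ error bound $\widetilde O(\sqrt{m/n})$ is informative only when the lowest level $1/(2m)$ is well above $1/n$. This agrees with classical experience: from $n$ sampled returns, probabilities below $1/n$ can be estimated only by fitting a tail model \citep{dehaan}.

The data, however, are transitions rather than returns. The empirical Markov decision process (MDP) recombines them into trajectories that were never observed, and it assigns probabilities to events much rarer than $1/n$. This raises three questions. Are those probabilities correct? Do they support efficient inference? Where does the extrapolation stop? In this paper, we answer all three.

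From a theoretical perspective, these questions lie outside the reach of additive error bounds, which say nothing about the relative error of a tiny probability. The usual delta method does not apply either, because the return density vanishes faster than any power at the ends of its support. Moreover, the empirical MDP can use one unusually bad observation many times along a trajectory, and this could dominate the probability being estimated.

\subsection{Our Contributions}

We study the return distribution of a fixed policy in a tabular discounted MDP with a generative model. Our target is always the true return distribution.

We first give an instance-wise characterization of the relative error (Theorem~\ref{thm:general}). Up to logarithmic factors, estimating all tail probabilities above a level $\tau$ is as hard as computing a single Bellman backup of the true distribution from the samples. The certainty-equivalence estimator attains this bound. No condition is placed on the shape of the reward tails. Theorem~\ref{thm:limits} evaluates the resulting limit of extrapolation, with its exact constant, for Beta-type and Weibull-type rewards.

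We next develop inference up to this limit. For Beta-type rewards on $[0,1]$ with exponent $\alpha$, Theorem~\ref{thm:clt} shows that the probability of a return below $x_n$ admits asymptotically normal and efficient estimation when $x_n\gg n^{-1/\alpha}\log n$. It cannot be estimated consistently in ratio when $x_n=O(n^{-1/\alpha}\log n)$. The sample size required at level $\tau$ is therefore
\begin{equation}\label{eq:samplesize}
\exp\Big\{(1+o(1))\sqrt{2\alpha\log(1/\gamma)\log(1/\tau)}\Big\}
\end{equation}
in place of $1/\tau$. Confidence intervals need neither a density estimate nor knowledge of $\alpha$.

We then treat all levels at once. Theorem~\ref{thm:winf} shows that the minimax $W_\infty$ rate is $n^{-1/2}$, $\sqrt{\log\log n/n}$ or $n^{-1/\alpha}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. For $\alpha<2$, it gives an efficient functional central limit theorem on the whole interval $(0,1)$, without trimming or weighting.

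Finally, Theorem~\ref{thm:finite} shows that a finite quantile representation preserves this efficiency if its levels are equally spaced on the logit scale.

From a technical perspective, the analysis uses two properties of the Bellman operator: it does not expand ratios of distribution functions, and it contracts translations. The main step is a Bahadur representation in relative error (Lemma~\ref{lem:bahadur}). We expand the estimator in products of single-sample Bellman operators and dominate every repeated sample by a translated population operator. Discounting makes the costs of these replacements summable, which gives the exact threshold.

\subsection{Related Works}

\paragraph{Statistical Analysis of Distributional Reinforcement Learning.}
\citet{zhang} proved error bounds and limit theorems for the certainty-equivalence estimator, and \citet{rowland} obtained near-minimax $W_1$ bounds. Online inference, including for quantiles at fixed levels, is studied in \citep{pengzhang,czonline}. Apart from \citep{cpz}, the closest work is that of \citet{cz}. For the quantile fixed point, they prove a root-$n$ $W_\infty$ bound free of $m$ when the reward densities are bounded below, which is our case $\alpha=1$. For vanishing densities their $m$-free $W_\infty$ bound specializes to $n^{-1/(2\alpha)}$, and they construct an instance on which a polynomial dependence on $m$ is necessary. They identify the local minimax risk at each fixed $m$. \citet{clpz} obtain model-free rates with the same powers of $m$. These works do not give relative errors or limit laws at vanishing levels, or a limit law in $W_\infty$. Our proof of the $W_\infty$ upper bound follows \citep{cz} in separating reward errors from transition errors.

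\paragraph{Rare Events and Extreme Quantiles.}
Extreme value methods extrapolate by assuming a limiting form for the tail \citep{dehaan,chernozhukov}. Rare-event simulation for discounted sums assumes a known model \citep{blz}. \citet{weare} showed that temporal-difference methods can estimate rare-event statistics of finite Markov chains far more accurately than Monte Carlo. For sums of independent inputs, \citet{hll} showed that truncating a light input tail does much less harm than truncating a heavy one. They derived heuristic sample sizes from this, without lower bounds in the light-tailed case. The idea that recombining observations permits extrapolation is present in both of these works. We establish its exact limits for unknown continuous rewards, together with an efficiency theory.

\paragraph{Proof Techniques.}
Our relative loss is Thompson's metric \citep{thompson}, and our lower bounds use the two-point method \citep{donoho}. U-statistics of growing order were used for stationary laws of linear processes by \citet{schick}. Counting coincidences between two copies of a path is familiar from particle methods \citep{cerou}. The log-squared small deviations of geometrically weighted sums are known; see \citep{aurzada}.

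\medskip
Section~\ref{sec:prelim} fixes notation and assumptions, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} derives them from several lemmas, Section~\ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Let $\gS$ and $\gA$ be finite, let $\gamma\in(0,1)$, and put $H=(1-\gamma)^{-1}$. A model is a family $Q=(Q_z)$ indexed by the pairs $z=(s,a)$, where $Q_z$ is the joint law of the reward $R\in\RB$ and the next state $S'$. We write $P(s'\mid s,a)$ for the transition probabilities. A triple $e=(s,a,s')$ with $P(s'\mid s,a)>0$ is called a possible transition.

Fix a policy $\pi$. The return from $s$ is $G=\sum_{t\ge0}\gamma^tR_t$, where $S_0=s$, $A_t\sim\pi(\cdot\mid S_t)$ and $(R_t,S_{t+1})\sim Q_{S_t,A_t}$. Its distribution function is $F_s$, and its quantile function is $q_s(\tau)=\inf\{x:F_s(x)\ge\tau\}$. We write $F=(F_s)_{s\in\gS}$. Objects attached to another model $Q'$ carry a prime.

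For lower bounds we use the neighborhoods
\[
\gB(v)=\Big\{Q':\ \mathrm dQ'_z=(1+g_z)\,\mathrm dQ_z,\ \ \EB_{Q_z}g_z=0,\ \ |g_z|\le\tfrac12,\ \ \sum_z\EB_{Q_z}g_z^2\le v\Big\}.
\]
Suppose that $n$ samples are drawn at every $z$. If $Q'\in\gB(1/n)$, the laws of the data under $Q'$ and $Q$ have $\chi^2$-divergence at most $e-1$, hence total variation distance below $2/3$. Every test between them therefore errs with probability at least $1/6$ under one of the two. We call this the two-point bound.

\subsection{Metrics on the Space of Measures}

For a family $f=(f_s)$ of functions, define the translation $(\sU_\delta f)_s(x)=f_s(x+\delta)$. Inequalities between families are pointwise. For families of distribution functions,
\[
\Winf(F,F')=\max_s\sup_{0<\tau<1}|q_s(\tau)-q'_s(\tau)|.
\]
We have $\Winf(F,F')\le w$ if and only if $\sU_{-w}F\le F'\le\sU_wF$. The relative error down to level $\tau\in(0,1]$ is the metric
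\[
d_\tau(F,F')=\max_s\sup_{x\in\RB}\Big|\log\frac{F_s(x)+\tau}{F'_s(x)+\tau}\Big|.
\]
It is small when all lower-tail probabilities of size at least $\tau$ agree in ratio. Upper tails are handled by reflecting the rewards.

\subsection{Distributional Bellman Operator and Quantile Projection Operator}

The family $F$ is a fixed point of
\[
(\gT f)_s(x)=\sum_a\pi(a\mid s)\,\EB_{Q_{s,a}}f_{S'}\Big(\frac{x-R}{\gamma}\Big).
\]
This operator is linear, preserves order, fixes constants, and satisfies
\begin{equation}\label{eq:commute}
\gT\sU_\delta=\sU_{\gamma\delta}\gT.
\end{equation}
Consequently, the Bellman operator of any model is nonexpansive for $d_\tau$ and is a $\gamma$-contraction for $\Winf$.

Given a grid $0=u_0<u_1<\dots<u_m=1$, the quantile projection $\Pi$ replaces a law with quantile function $q$ by
\[
\sum_{i=1}^m(u_i-u_{i-1})\,\delta_{q((u_{i-1}+u_i)/2)}.
\]
It acts statewise and is nonexpansive for $\Winf$. The choice $u_i=i/m$ is the one in \citep{dabney,cpz}. Unequal grids appear in \citep{yang}.

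\subsection{Main Assumptions}

The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
Under every $Q_z$, the reward has a density bounded by $C_0$, and $\EB|R|\le C_0$.
\end{assumption}

It implies that $\gT f$ is $|\gS|C_0$-Lipschitz for every family $f$ of distribution functions. In particular, $F$ is Lipschitz. The limit theorems use a more specific condition.

\begin{assumption}[Beta-type rewards]\label{ass:beta}
There is $\alpha\ge1$ such that, for every possible transition $e$, the conditional law of the reward has density $w_e(r)\,[r(1-r)]^{\alpha-1}$ on $(0,1)$. Here $w_e$ is continuous and positive on $[0,1]$.
\end{assumption}

The case $\alpha=1$ contains every MDP satisfying the lower density condition of \citep{cpz}. The numerical example of that paper has $\alpha=2$. Under Assumption~\ref{ass:beta}, returns lie in $[0,H]$, and $F_s$ has a continuous density $p_s$ (Lemma~\ref{lem:geometry}). The decreasing function
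\[
\lambda(x)=\frac{\log(eH/x)}{x},\qquad 0<x\le H,
\]
will be shown to give the order of $p_s(x)/F_s(x)$ in the lower tail. We fix $x_1\in(0,H)$. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on $Q$, $\pi$, $\gamma$ and $x_1$, but not on $n$, $\tau$ or $x$.

\section{Main Results}\label{sec:main}

\subsection{The Certainty-Equivalence Estimator}

For each $z$ we observe $n$ independent draws $(R_i^z,S_i^z)$ from $Q_z$, independently across $z$. As in \citep{cz}, $\hQ_z$ denotes their joint empirical law. Let $\hF$ and $\hq$ be the distribution and quantile functions of the return in the model $\hQ$. Thus $\hF=\hT\hF$, where
\[
\hT=\frac1n\sum_{i=1}^n\gT_i,\qquad
(\gT_if)_s(x)=\sum_a\pi(a\mid s)\,f_{S_i^{s,a}}\Big(\frac{x-R_i^{s,a}}\gamma\Big).
\]
The operators $\gT_i$ are independent and identically distributed with mean $\gT$. We first analyze $\hF$ and then pass to a finite representation in Section~\ref{sec:finite}.

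\subsection{Non-asymptotic Analysis}

For $z=(s,a)$ and $(R,S')\sim Q_z$, define
\[
L_{z,x}=\frac{\pi(a\mid s)\,F_{S'}((x-R)/\gamma)}{F_s(x)+\tau},\qquad
\xi_{z,x}=L_{z,x}-\EB L_{z,x}.
\]
Apart from the policy weight and the cutoff $\tau$, $L_{z,x}$ is the factor by which one transition changes the conditional probability of $\{G\le x\}$. It satisfies $0\le L_{z,x}\le1/\tau$ and $\EB L_{z,x}\le1$. With $\Psi(u)=\min\{u^2,|u|\}$, put
\[
\eps_n(\tau)=\inf\Big\{\eps>0:\ \sup_{z,x}\,n\,\EB\Psi\Big(\frac{\xi_{z,x}}{n\eps}\Big)\le1\Big\}\le2.
\]
This measures the error of an average of $n$ copies of $L_{z,x}$, allowing for values too rare to be sampled. We compare it with the risks
\[
\risk_n(\tau)=\inf_{\widetilde F}\sup_{Q'\in\gB(1/n)}\EB'\big[d_\tau(\widetilde F,F')\wedge1\big],\qquad
\widehat\risk_n(\tau)=\sup_{Q'\in\gB(1/n)}\EB'\big[d_\tau(\hF,F')\wedge1\big],
\]
where the infimum is over all estimators.

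\begin{theorem}\label{thm:general}
For all $n\ge2$ and $\tau\in(0,1]$,
\[
\frac{\eps_n(\tau)}{240}\le\risk_n(\tau)\le\widehat\risk_n(\tau)\le C\Big(\eps_n(\tau)+\frac1n\Big)\log^2\frac n\tau,
\]
where $C$ depends only on $|\gS|$, $|\gA|$, $\gamma$ and $C_0$.
\end{theorem}

The trivial bound $L_{z,x}\le1/\tau$ gives the familiar order $(n\tau)^{-1/2}$. That order is appropriate when a single transition can cause the rare event. Along a trajectory that realizes an event of probability $\tau$, the one-step factors multiply to about $1/\tau$. Sampling whole returns pays for this product, whereas $\hF$ pays for one factor. The next theorem quantifies the difference.

\begin{theorem}\label{thm:limits}
Let $\kappa>0$.
\begin{enumerate}
\item[(i)] Suppose that, for every possible transition $e$, the conditional reward law has a density of bounded variation on $\RB$ and a finite left endpoint $\ell_e$. Suppose also that it gives mass at least $c\delta^\alpha$ to $[\ell_e,\ell_e+\delta]$ for all $\delta\le1$ and some $\alpha<\infty$. Then $\widehat\risk_n(n^{-\kappa})\le n^{-1/2+o(1)}$.
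\item[(ii)] Suppose that Assumption~\ref{ass:beta} holds, and put
\[
\tau_n=\exp(-\kappa\log^2n),\qquad \kappa^*=\frac1{2\alpha\log(1/\gamma)}.
\]
If $\kappa<\kappa^*$, then $\widehat\risk_n(\tau_n)=O(n^{-c})$ for some $c>0$. If $\kappa>\kappa^*$, then $\liminf_n\risk_n(\tau_n)>0$.
\item[(iii)] Suppose that $\log Q_z(R\le-r)\sim-br^\beta$ as $r\to\infty$ for every $z$, where $b>0$ and $\beta>1$. Then both conclusions of (ii) hold with
\[
\tau_n=n^{-\kappa},\qquad\kappa^*=\frac1{1-\gamma^{\beta/(\beta-1)}}.
\]
\end{enumerate}
\end{theorem}

Part (i) allows different supports and exponents on different transitions. Part (iii) covers Gaussian rewards with a common variance, for which $\kappa^*=1/(1-\gamma^2)$. In both (ii) and (iii), a longer horizon permits further extrapolation.

These guarantees are instance-wise, and they have to be. No estimator can rule out an additional catastrophic transition of probability $o(1/n)$. The neighborhoods $\gB(v)$ exclude such alternatives, and the lower bounds hold in spite of this.

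\subsection{Asymptotic Analysis}

Under Assumption~\ref{ass:beta}, define the influence function and its variance by
\[
\phi_i(s,x)=\sum_{t\ge0}\big[\gT^t(\gT_i-\gT)F\big]_s(x),\qquad
\sigma_s^2(x)=\EB\phi_1(s,x)^2.
\]

\begin{theorem}\label{thm:clt}
Suppose that Assumption~\ref{ass:beta} holds. Fix $s$, let $x_n\in(0,x_1]$, and put $\tau_n=F_s(x_n)$ and $\sigma_n=\sigma_s(x_n)$. Then $\sigma_n\asymp\lambda(x_n)^{\alpha/2}\tau_n$, and the following statements hold.
\begin{enumerate}
\item[(i)] If $x_n/(n^{-1/\alpha}\log n)\to\infty$, then $\hF_s(x_n)/\tau_n\to1$ in probability, and
\[
\frac{\sqrt n}{\sigma_n}\big(\hF_s(x_n)-F_s(x_n)\big)\cd\gN(0,1),\qquad
\frac{\sqrt n\,p_s(x_n)}{\sigma_n}\big(\hq_s(\tau_n)-q_s(\tau_n)\big)\cd\gN(0,1).
\]
Both estimators are efficient. Specifically, let $\ell$ be bounded, continuous and nondecreasing, and let $Z\sim\gN(0,1)$. Every estimator sequence $Y_n$ satisfies
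\[
\lim_{v\to\infty}\liminf_{n\to\infty}\sup_{Q'\in\gB(v/n)}
\EB'\ell\Big(\frac{\sqrt n}{\sigma_n}|Y_n-F_s'(x_n)|\Big)\ge\EB\ell(|Z|).
\]
The same bound holds for the target $q_s'(\tau_n)$ with normalization $\sqrt n\,p_s(x_n)/\sigma_n$.
\item[(ii)] If $x_n=O(n^{-1/\alpha}\log n)$, there is $c>0$ such that, for all large $n$ and every estimator $Y_n$,
\[
\sup_{Q'\in\gB(1/n)}\PB'\big(|Y_n/F'_s(x_n)-1|\ge c\big)\ge1/6.
\]
\end{enumerate}
\end{theorem}

The condition in (i) is equivalent to $n\gg\lambda(x_n)^\alpha$. By Lemma~\ref{lem:geometry}(c) below, this is the sample size \eqref{eq:samplesize}. The standard error of the quantile has order $\lambda(x_n)^{\alpha/2-1}n^{-1/2}$. Thus, for $\alpha<2$, extreme quantiles are estimated more precisely than the median.

Sectioning \citep{asmussen} turns the theorem into a confidence interval.

\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:clt}(i), split the samples into a fixed number $k\ge2$ of groups of size $\lfloor n/k\rfloor$, and compute $\hq_s(\tau_n)$ from each group. The Student interval with $k-1$ degrees of freedom formed from these $k$ values has asymptotically exact coverage for $q_s(\tau_n)$. The same holds for $F_s(x_n)$.
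\end{corollary}

\begin{proof}
After a common normalization, the $k$ errors converge to independent standard normal variables. The claim follows from the continuous mapping theorem.
\end{proof}

\subsection{Efficiency for the Entire Quantile Function}

Put
\[
r_n=\begin{cases}n^{-1/2},&1\le\alpha<2,\\ \sqrt{(\log\log n)/n},&\alpha=2,\\ n^{-1/\alpha},&\alpha>2.\end{cases}
\]

\begin{theorem}\label{thm:winf}
Suppose that Assumption~\ref{ass:beta} holds.
\begin{enumerate}
\item[(i)] We have $\Winf(\hF,F')=O_{\PB'}(r_n)$ uniformly over $Q'\in\gB(1)$. Conversely, for all large $n$, every estimator $\widetilde F$ satisfies
\[
\sup_{Q'\in\gB((\log\log n)/n)}\PB'\big(\Winf(\widetilde F,F')\ge cr_n\big)\ge1/6.
\]
\item[(ii)] If $\alpha<2$, then $\sqrt n(\hq-q)$ converges weakly in $\ell^\infty(\gS\times(0,1))$ to a centered Gaussian process $\GB$. Its covariance is that of the variables
\[
\phi_1(s,q_s(\tau))/p_s(q_s(\tau)).
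\]
Its paths are continuous and vanish as $\tau\to0$ and as $\tau\to1$.
\item[(iii)] Let $\alpha<2$. Suppose that every finite set of quantiles of $\widetilde F$ is a regular estimator along the submodels with bounded scores. Then, for all $y\ge0$,
\[
\limsup_n\PB\big(\sqrt n\,\Winf(\widetilde F,F)\le y\big)\le\PB(\|\GB\|_\infty\le y).
\]
\end{enumerate}
\end{theorem}

By (ii), $\sqrt n\,\Winf(\hF,F)\cd\|\GB\|_\infty$. Hence the estimator is efficient in the strongest Wasserstein metric.

\subsection{An Efficient Finite Quantile Representation}\label{sec:finite}

Let $h=n^{-1/2}\log^{-2}n$ and $m=2\lceil\sqrt n\log^5n\rceil$, and use the grid
\[
u_i=\frac1{1+e^{-h(i-m/2)}},\qquad1\le i\le m-1.
\]
Let $\hF^{(m)}$ be the unique fixed point of $\Pi\hT$ among laws on $[0,H]$. Iterating $\Pi\hT$ for $O(\log n)$ steps computes it to within $n^{-2}$ in $\Winf$.

\begin{theorem}\label{thm:finite}
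Suppose that Assumption~\ref{ass:beta} holds. The central limit theorems in Theorems~\ref{thm:clt}(i) and~\ref{thm:winf}(ii), and the upper bound in Theorem~\ref{thm:winf}(i), hold with $\hF^{(m)}$ in place of $\hF$. In contrast, every law consisting of $k$ equally weighted atoms has $W_\infty$ distance at least
\[
\exp\Big\{-(1+o(1))\sqrt{2\alpha^{-1}\log(1/\gamma)\log k}\Big\}
\]
from the return distribution, as $k\to\infty$.
\end{theorem}

\section{Proof Outlines}\label{sec:proofs}

\subsection{Analysis of the Non-asymptotic Bound}

The following two lemmas are proved in Appendix~\ref{app:nonasymp}. The first reduces the problem to one backup, and the second controls that backup.

\begin{lemma}\label{lem:stability}
Let $Q'$ be any model with $\EB_{Q'_z}|R|\le2C_0n$ for all $z$. Then
\[
\tfrac12\,d_\tau(\gT'F,F)\le d_\tau(F',F)\le C\log(n/\tau)\,d_\tau(\gT'F,F)+C/n.
\]
\end{lemma}

\begin{lemma}\label{lem:onestep}
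Let $\eps=\eps_n(\tau)+1/n$ and $Q'\in\gB(1/n)$. For every $z$,
\[
\sup_x|(Q_z'-Q_z)L_{z,x}|\le2\eps,\qquad
\EB'\sup_x|(\hQ_z-Q_z)L_{z,x}|\le C\eps\log(n/\tau).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For any model $Q'$,
\begin{equation}\label{eq:backup}
\frac{(\gT'F)_s(x)+\tau}{F_s(x)+\tau}=1+\sum_a(Q'_{s,a}-Q_{s,a})L_{(s,a),x}.
\end{equation}
Let $Q'\in\gB(1/n)$. Since $|\log(1+u)|\wedge1\le2|u|$, Lemma~\ref{lem:onestep} bounds both $d_\tau(\gT'F,F)\wedge1$ and $\EB'[d_\tau(\hT F,F)\wedge1]$ by $C\eps\log(n/\tau)$. Lemma~\ref{lem:stability} applies to $Q'$. By Markov's inequality, it applies to $\hQ$ outside an event of probability at most $|\gS||\gA|/n$. The triangle inequality gives the upper bound.

For the lower bound, assume $\eps_n(\tau)>0$. By continuity in $\eps$, we can choose $z$, $x$ and $\eps\ge\eps_n(\tau)/2$ with $\EB\Psi(\xi_{z,x}/(n\eps))=1/n$. Let $\psi$ be $\xi_{z,x}/(n\eps)$ clipped to $[-1,1]$. Perturb $Q_z$ by $g_z=(\psi-\EB\psi)/4$, leaving the other pairs unchanged. Then $Q'\in\gB(1/n)$, and
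\[
(Q_z'-Q_z)L_{z,x}=\tfrac14\EB[\psi\xi_{z,x}]=\tfrac{n\eps}{4}\,\EB\Psi\big(\xi_{z,x}/(n\eps)\big)=\eps/4.
\]
Equation~\eqref{eq:backup} and Lemma~\ref{lem:stability} give $d_\tau(F',F)\ge\frac12\log(1+\eps_n(\tau)/8)\ge\eps_n(\tau)/20$. By the two-point bound, any estimator has error at least $\eps_n(\tau)/40$ with probability at least $1/6$ under $Q$ or $Q'$.
\end{proof}

\subsection{Analysis of the Extrapolation Limits}

Suppose that for every $z,x$ there is an event $E$ such that $L_{z,x}\le K$ outside $E$ and $\EB[L_{z,x};E]\le\zeta$. The centered parts of $L_{z,x}$ outside and on $E$ have second moment at most $K$ and absolute mean at most $2\zeta$, respectively. Since $\Psi(u+v)\le2u^2+2|v|$,
\begin{equation}\label{eq:epsbound}
\eps_n(\tau)\le2\sqrt{K/n}+8\zeta.
\end{equation}

We also need two lemmas about Beta-type rewards, proved in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:geometry}
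Under Assumption~\ref{ass:beta}, $F_s$ has a continuous density $p_s$ that is positive on $(0,H)$. Moreover:
\begin{enumerate}
\item[(a)] $p_s(x)\le C\lambda(x)F_s(x)$ for $0<x\le H$.
\item[(b)] $p_s(x)\ge c\lambda(x)F_s(x)$ for $0<x\le x_1$, and $p_s\ge cF_s(1-F_s)$ on $(0,H)$.
\item[(c)] $\log F_s(x)\sim-\dfrac{\alpha\log^2(1/x)}{2\log(1/\gamma)}$ as $x\downarrow0$.
\item[(d)] For each sufficiently small $x$, there are $a,s'$ with $\pi(a\mid s)P(s'\mid s,a)>0$ and
\[
F_{s'}((x-r)/\gamma)\ge c\lambda(x)^\alpha F_s(x)\qquad\text{for }0\le r\le1/(2\lambda(x)).
\]
\item[(e)] If $0<x_n\le x_1$ and $\lambda(x_n)|y_n-x_n|\to0$, then $p_s(y_n)/p_s(x_n)\to1$.
\end{enumerate}
Parts (a) and (b) hold with common constants for all models in $\gB(1)$.
\end{lemma}

\begin{lemma}\label{lem:perturb}
Suppose that Assumption~\ref{ass:beta} holds. For $0<\theta\le1/2$ and $0<\delta<1$, define $Q'=Q^{\theta,\delta}$ by
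\[
g_z(r,s')=-\theta\big(\ind\{r\le\delta\}-Q_z(R\le\delta\mid S'=s')\big).
\]
Then $Q'\in\gB(C\theta^2\delta^\alpha)$. For every $c_0\in(0,1]$ there are $c,\delta_0>0$ such that, if $\delta\le\delta_0$,
\[
F_s'(x)\le(1-c\theta)F_s(x)\quad\text{whenever }\lambda(x)\ge c_0/\delta,\qquad\text{and}\qquad\Winf(F',F)\ge c\theta\delta.
\]
\end{lemma}

Under Assumption~\ref{ass:beta}, each possible transition occurs with a reward in $[0,\delta]$ with probability at least $c\delta^\alpha$. Hence there is $C_1\ge1$ such that, for all nonnegative nondecreasing families $f$ and all $0<\delta\le1$,
\begin{equation}\label{eq:dom}
(\gT_if)_s(x)\le\sum_a\pi(a\mid s)\max_{s':P(s'\mid s,a)>0}f_{s'}(x/\gamma)\le C_1\delta^{-\alpha}(\sU_\delta\gT f)_s(x)
\end{equation}
almost surely.

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(i) Given the state--action path, the rewards are independent, and their characteristic functions are bounded by $C/|\omega|$. The characteristic function of the return therefore decays faster than any power. Thus $F_s$ has bounded derivatives of every order $k$. A $k$th finite difference and monotonicity give
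\[
F_s(y)\le2^kF_s(y-\delta/\gamma)+C_k\delta^k.
\]
Take $\delta=\tau^{1/k}$. On a possible transition $e=(s,a,s')$,
\[
\pi(a\mid s)F_{s'}\Big(\frac{x-R}\gamma\Big)\le2^k\pi(a\mid s)F_{s'}\Big(\frac{x-\ell_e-\delta}\gamma\Big)+C_k\tau\le C_k'\big(\delta^{-\alpha}F_s(x)+\tau\big).
\]
Thus $L_{z,x}\le C_k'\tau^{-\alpha/k}$ for every $k$. Apply \eqref{eq:epsbound} and Theorem~\ref{thm:general}.

(ii) Equation~\eqref{eq:dom} with $\delta=1\wedge\lambda(x)^{-1}$, together with Lemma~\ref{lem:geometry}(a), gives $L_{z,x}\le C\lambda(x)^\alpha$ for $0<x\le H$. Also, $L_{z,x}\le1$ if $x>H$ or $x\le\gamma\min_sq_s(\tau_n)$. Lemma~\ref{lem:geometry}(c) now gives
\[
\sup_{z,x}L_{z,x}\le n^{\sqrt{\kappa/\kappa^*}+o(1)},
\]
which proves the claim for $\kappa<\kappa^*$. If $\kappa>\kappa^*$, then $F_s(x)\ge\tau_n$ at $x=n^{-1/\alpha}\log n$ for large $n$. Lemma~\ref{lem:perturb} with $\theta=1/2$ and $\delta=cn^{-1/\alpha}$ yields $Q'\in\gB(1/n)$ with $d_{\tau_n}(F',F)\ge c'$. The two-point bound applies.

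Part (iii) is proved in Appendix~\ref{app:weibull}.
\end{proof}

\subsection{Analysis of Asymptotic Distribution and Efficiency}

From now on Assumption~\ref{ass:beta} holds. Write $\bar\phi(s,x)=n^{-1}\sum_i\phi_i(s,x)$, and let $\|\cdot\|_2$ be the $L^2(\PB)$ norm. The next two lemmas are proved in Appendix~\ref{app:asymp}.

\begin{lemma}\label{lem:influence}
Let $0<x\le H$, $\lambda=\lambda(x)$, $K=\lambda^\alpha$ and $|y-x|\le1/(4\lambda)$. Then
\begin{gather*}
|\phi_1(s,x)|\le CKF_s(x),\qquad\sigma_s(x)\le C\sqrt K\,F_s(x),\\
\|\phi_1(s,y)-\phi_1(s,x)\|_2\le C\sqrt{K\lambda|y-x|}\,F_s(x).
\end{gather*}
If $x\le x_1$, then also $\sigma_s(x)\ge c\sqrt K\,F_s(x)$.
\end{lemma}

\begin{lemma}[Bahadur representation in relative error]\label{lem:bahadur}
If $0<x\le H$ and $\lambda(x)^\alpha+\log^3n\le cn$, then
\[
\big\|\hF_s(x)-F_s(x)-\bar\phi(s,x)\big\|_2\le C\,\frac{\lambda(x)^\alpha+\log^3n}{n}\,F_s(x).
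\]
This bound and the upper bounds of Lemma~\ref{lem:influence} hold with common constants when $Q$ is replaced by any model in $\gB(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The order of $\sigma_n$ is given by Lemma~\ref{lem:influence}. In part (ii) we have $\lambda(x_n)\ge cn^{1/\alpha}$. That part therefore follows from the two-point bound and Lemma~\ref{lem:perturb}, with $\theta=1/2$ and $\delta$ a small multiple of $n^{-1/\alpha}$. In part (i), $K_n=\lambda(x_n)^\alpha=o(n)$.

\emph{Normality.} We have $|\phi_i(s,x_n)|/(\sigma_n\sqrt n)\le C\sqrt{K_n/n}\to0$. By Lindeberg's theorem, $Z_n=\sqrt n\,\bar\phi(s,x_n)/\sigma_n\cd\gN(0,1)$. Let $y_n$ be any sequence with $\lambda(x_n)|y_n-x_n|\to0$. The two lemmas give
\begin{equation}\label{eq:local}
\frac{\sqrt n}{\sigma_n}\big(\hF_s(y_n)-F_s(y_n)\big)=Z_n+o_\PB(1),
\end{equation}
because $(K_n+\log^3n)/\sqrt{nK_n}\to0$. This proves the first limit. It also proves ratio consistency, since $\sigma_n/(\sqrt n\,\tau_n)\to0$.

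For $u\in\RB$, take $y_n=x_n+u\sigma_n/(\sqrt n\,p_s(x_n))$. By Lemma~\ref{lem:geometry}(b), $\lambda(x_n)|y_n-x_n|\le C|u|\sqrt{K_n/n}\to0$. Lemma~\ref{lem:geometry}(e) then gives
\begin{equation}\label{eq:slope}
\sqrt n\,(F_s(y_n)-\tau_n)/\sigma_n\to u.
\end{equation}
Hence $\PB(\hq_s(\tau_n)\le y_n)=\PB(\hF_s(y_n)\ge\tau_n)\to\PB(Z\ge-u)$, which is the second limit.

\emph{Efficiency.} The variable $\phi_1(s,x_n)$ is a sum $\sum_z\phi^z$, where $\phi^z$ is a centered function of the sample at $z$. Each $\phi^z$ is a conditional expectation of $\phi_1(s,x_n)$, so it obeys the same supremum bound. Consider perturbations $g=g^{(n)}$ such that $\max_z\|g_z\|_\infty\to0$, $n\sum_z\EB g_z^2$ converges, and
\[
\frac{\sqrt n}{\sigma_n}\sum_z\EB[g_z\phi^z]\to t.
\]
We claim that the perturbed models $Q'$ satisfy, for all $y_n$ as in \eqref{eq:local},
\begin{equation}\label{eq:derivative}
d_n:=\frac{\sqrt n}{\sigma_n}\big(F_s'(y_n)-F_s(y_n)\big)\to t.
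\end{equation}
The log-likelihood ratio equals $\sum_{i,z}g_z(R_i^z,S_i^z)-\frac n2\sum_z\EB g_z^2+o_\PB(1)$. It is jointly asymptotically normal with $Z_n$. By Le Cam's third lemma, the left side $A_n$ of \eqref{eq:local} converges to $\gN(t,1)$ under $Q'$. In particular, $\hF_s(y_n)/F_s(y_n)\to1$ under $Q'$.

The two lemmas applied to $Q'$ give $\hF_s(y_n)/F'_s(y_n)\to1$ as well, so $F_s'(y_n)/\tau_n\to1$. They then show that $A_n-d_n$ is bounded in $L^2(\PB')$ and has mean tending to zero. Since $A_n$ is tight, $d_n$ is bounded, and so $A_n$ is uniformly integrable. Thus $d_n=\EB'A_n+o(1)\to t$, proving \eqref{eq:derivative}. Combining it with \eqref{eq:slope} for all $u$ gives
\begin{equation}\label{eq:qderivative}
\sqrt n\,p_s(x_n)\big(q'_s(\tau_n)-x_n\big)/\sigma_n\to-t.
\end{equation}

Now take $g_z=t\phi^z/(\sigma_n\sqrt n)$ for $t\in\RB$. These models lie in $\gB(t^2/n)$ for large $n$ and are locally asymptotically normal with unit information. The local asymptotic minimax theorem \citep[Theorem~3.11.5]{vw} states that, in such experiments, a parameter whose normalized increment converges to $\pm t$ has minimax risk at least $\EB\ell(|Z|)$. It applies by \eqref{eq:derivative} and \eqref{eq:qderivative}.
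\end{proof}

\subsection{Analysis of the Entire Quantile Function}

For a possible transition $e$, let $q_e$ and $\hq_e$ be the true and empirical conditional quantile functions of the reward. Put
\[
w(u)=\max_e\sup_{0<v<u}|\hq_e(v)-q_e(v)|,\qquad
\Delta=\max_{e=(s,a,s')}\Big|\frac{\widehat P(s'\mid s,a)}{P(s'\mid s,a)}-1\Big|=O_\PB(n^{-1/2}).
\]
We work on the event $\Delta\le1/2$. The next lemma is a form of classical bounds on weighted quantile processes, and a proof is given in Appendix~\ref{app:reward}.

\begin{lemma}\label{lem:reward}
We have $w(1)=O_\PB(r_n)$, uniformly over the models in $\gB(1)$. If $\alpha<2$, then $\lim_{u\downarrow0}\limsup_n\PB(\sqrt n\,w(u)>\eta)=0$ for every $\eta>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:winf}]
\emph{Upper bound.} Let $\widetilde\gT$ use the empirical transition probabilities and the true conditional reward laws. Then $\Winf(\hT F,\widetilde\gT F)\le w(1)$ and $|\widetilde\gT F-F|\le\Delta\min\{F,1-F\}$. The logits of $\widetilde\gT F$ and $F$ therefore differ by at most $3\Delta$ on $(0,H)$. The logit of $F_s$ has derivative at least $c$ by Lemma~\ref{lem:geometry}(b), so $\Winf(\widetilde\gT F,F)\le C\Delta$. By contraction,
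\[
W:=\Winf(\hF,F)\le H\,\Winf(\hT F,F)\le H(w(1)+C\Delta)=O_\PB(r_n).
\]
Every step is uniform over $\gB(1)$.

\emph{Lower bound.} We use Lemma~\ref{lem:perturb}. For $\alpha<2$, take $\delta=\delta_0$ and $\theta=cn^{-1/2}$. For $\alpha>2$, take $\delta=cn^{-1/\alpha}$ and $\theta=1/2$. In both cases the two-point bound applies.

For $\alpha=2$, take $\delta_j=(\log n)^{-j}$ and $\theta_j=\eta r_n/\delta_j$ for $1\le j\le M=\lfloor\sqrt{\log n}\rfloor$, with $\eta>0$ small. Then $\max_j\theta_j\to0$, and each of the $M$ models has $\Winf(F',F)\ge c\eta r_n$. Their perturbations satisfy
\[
n\sum_z\EB[g_z^jg_z^l]\le C\eta^2(\log\log n)(\log n)^{-|j-l|}.
\]
They therefore belong to $\gB((\log\log n)/n)$. The uniform mixture of their data laws has $\chi^2$-divergence from the data law of $Q$ at most
\[
M^{-1}(\log n)^{C\eta^2}+\exp\{C(\log\log n)/\log n\}-1\to0.
\]
An estimator with error below $c\eta r_n/2$ with probability above $5/6$ under all these models and $Q$ would distinguish $Q$ from the mixture. This is impossible for large $n$.

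\emph{Central levels.} Each term $x\mapsto[\gT^t(\gT_1-\gT)F]_s(x)$ is $C$-Lipschitz. It is also bounded by $C\gamma^t$, by \eqref{eq:commute} and $\sU_{-H}F\le\gT_1F\le\sU_HF$. Thus $|\phi_1(s,x)-\phi_1(s,y)|\le C|x-y|^{1/2}$ almost surely. This class has polynomial bracketing numbers, so $\sqrt n\,\bar\phi$ converges weakly to a continuous Gaussian process \citep[Theorem~19.5]{vdv}.

On a compact subinterval of $(0,H)$, take a grid of mesh $n^{-2/3}$. By Lemma~\ref{lem:bahadur} and Chebyshev's inequality, the remainder exceeds $\eta n^{-1/2}$ at some grid point with probability $O(n^{-1/3}\log^6n)$. The expansion extends between grid points because $\hF$ is monotone, $F$ is Lipschitz, and $\sqrt n\,\bar\phi$ is asymptotically equicontinuous. Since $p_s$ is continuous and positive, the delta method for the inverse map \citep[Lemma~21.4]{vdv} gives the convergence in (ii) on $\gS\times[\tau_0,1-\tau_0]$ for every $\tau_0>0$.

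\emph{Extreme levels.} Let $\alpha<2$ and $\eta>0$. By Lemma~\ref{lem:reward} and the upper bound, we can fix $u\in(0,1)$ and an integer $k$ such that
\[
b:=Hw(u)+\gamma^kW\le\eta n^{-1/2}
\]
with probability at least $1-\eta$ for large $n$. Let $r_0=\frac12\min_eq_e(u)$. With probability tending to one, $\min_e\hq_e(u)>r_0$ and $W\le r_0/2$.

The function $\hF=\hT^k\hF$ lies between the translates $\sU_{\pm\gamma^kW}\hT^kF$. We compare $\hT^kF$ with $\gT^kF=F$ along each path $e_0,\dots,e_{k-1}$ of transitions. The ratio of the two path probabilities lies in $[(1-\Delta)^k,(1+\Delta)^k]$. Couple the rewards as $\hq_{e_t}(V_t)$ and $q_{e_t}(V_t)$, with independent uniform $V_t$, and use a common continuation return. If either total is at most $\gamma^kr_0$, then every $V_t<u$, and the totals differ by at most $Hw(u)$. Therefore
\[
(1-\Delta)^kF_s(x-b)\le\hF_s(x)\le(1+\Delta)^kF_s(x+b),\qquad x\le\gamma^kr_0/2.
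\]
By Lemma~\ref{lem:geometry}(b), the derivative of $q_s(\tau)$ with respect to $\log\tau$ is at most $C/\lambda(q_s(\tau))$ for small $\tau$. So for small $\tau_0$, with probability tending to one,
\[
\sup_{\tau\le\tau_0}|\hq_s(\tau)-q_s(\tau)|\le b+\frac{Ck\Delta}{\lambda(q_s(2\tau_0))}.
\]
Since $\lambda(q_s(2\tau_0))\to\infty$ as $\tau_0\downarrow0$ and $\eta$ was arbitrary, for every $\eta'>0$ we obtain
\[
\lim_{\tau_0\downarrow0}\limsup_n\PB\Big(\sqrt n\sup_{\tau\le\tau_0}|\hq_s(\tau)-q_s(\tau)|>\eta'\Big)=0.
\]
Reflection gives the same statement near $\tau=1$. By the portmanteau theorem on compact subintervals, $\GB$ vanishes at both ends almost surely. Together with the convergence at central levels, this proves (ii).

\emph{Efficiency.} Equation~\eqref{eq:qderivative} at a fixed level shows that $-\phi_1(s,q_s(\tau))/p_s(q_s(\tau))$ is the efficient influence function of $q_s(\tau)$. By the convolution theorem \citep[Theorem~3.11.2]{vw}, the limit of a regular estimator on a finite set $I$ of pairs $(s,\tau)$ is $\GB|_I$ plus an independent vector. Anderson's lemma \citep[Lemma~8.5]{vdv} bounds the limit superior in (iii) by $\PB(\max_I|\GB|\le y)$. Let $I$ increase to a dense set.
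\end{proof}

\subsection{Analysis of the Finite Representation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $\tau_\circ=u_1/h$, so that $\tau_\circ\le\exp(-\frac12\log^3n)$ for large $n$. The grid is symmetric and satisfies $u_i+\tau_\circ\le e^h(u_{i-1}+\tau_\circ)$ for $1\le i\le m$. For any family $f$ of distribution functions, $f_s(x)$ and $(\Pi f)_s(x)$ lie in a common cell of the grid. Hence $d_{\tau_\circ}(\Pi f,f)\le h$, and the same holds for survival functions.

Let $N=O(\log n)$ satisfy $\gamma^NH\le n^{-2}$, and put $F^\circ=(\Pi\hT)^N\hF$. Nonexpansiveness and contraction give
\begin{equation}\label{eq:grid}
d_{\tau_\circ}(F^\circ,\hF)\le Nh=o(n^{-1/2}),\qquad\Winf(\hF^{(m)},F^\circ)\le n^{-2}.
\end{equation}
In the setting of Theorem~\ref{thm:clt}(i), we have $\tau_\circ=o(\tau_n)$, $\sigma_n\ge c\tau_n$ and $\lambda(x_n)n^{-2}\to0$. Applying \eqref{eq:local} at $y_n\pm n^{-2}$ and using \eqref{eq:grid} shows that \eqref{eq:local} holds for $\hF^{(m)}$. Both pointwise limit theorems follow.

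For $\tau_\circ\le\tau\le1/2$, put $\tau^\pm=(1\pm5Nh)\tau$. By \eqref{eq:grid},
\[
\hq_s(\tau^-)-n^{-2}\le\hq^{(m)}_s(\tau)\le\hq_s(\tau^+)+n^{-2}.
\]
Lemma~\ref{lem:geometry}(b) gives $q_s(\tau^\pm)-q_s(\tau)=O(Nh)$ uniformly. For $\tau<\tau_\circ$, monotonicity bounds the error by the error at $\tau_\circ$ plus $q_s(\tau_\circ)$. Integrating Lemma~\ref{lem:geometry}(a) gives $F_s(x)\ge\exp\{-C\log^2(eH/x)\}$, so $q_s(\tau_\circ)=o(1/n)$. Levels above $1/2$ are symmetric. This transfers the upper bound. It also transfers the functional limit theorem, since $\GB$ is uniformly continuous and vanishes at both ends.

Finally, the quantile function of $k$ equally weighted atoms is constant on $(0,1/k]$, while $q_s$ increases there from $0$ to $q_s(1/k)$. The distance is thus at least $q_s(1/k)/2$, and Lemma~\ref{lem:geometry}(c) applies.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

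In this paper, we have shown that the Bellman equation carries information about returns far outside the range of the data, and we have located the point at which that information runs out. For Beta-type rewards, efficient Gaussian inference is available whenever consistent estimation is. Finite quantile representations keep this efficiency if their levels reach far enough into the tails.

Several questions remain. Our limit theorems hold for a fixed MDP, and we have not optimized the dependence of the constants on the horizon or the number of states. For unbounded rewards we have found the limit of estimation, but not the limit laws. The behavior of the estimator at the threshold itself, and whether a model-free algorithm can reach that threshold, are also open.

\appendix

\section{Omitted Proofs of Non-asymptotic Analysis}\label{app:nonasymp}

\subsection{Proof of Lemma~\ref{lem:stability}}

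Since $\gT'F'=F'$ and $\gT'$ is nonexpansive,
\[
d_\tau(\gT'F,F)\le d_\tau(\gT'F,\gT'F')+d_\tau(F',F)\le2d_\tau(F',F).
\]
Likewise, $d_\tau((\gT')^NF,F)\le D:=Nd_\tau(\gT'F,F)$ for every $N$.

Put $\zeta=\tau/n$ and $B=2C_0nH/\zeta$. By Markov's inequality, the return laws of both models give mass at most $\zeta$ to $\{|x|>B\}$. Hence $F'\le\sU_{2B}F+\zeta$ and $F\le\sU_{2B}F'+\zeta$. Choose $N\le C\log(n/\tau)$ with $2\gamma^NB\le\zeta$. Applying $(\gT')^N$ and \eqref{eq:commute} gives
\[
F'\le\sU_\zeta(\gT')^NF+\zeta,\qquad\sU_{-\zeta}(\gT')^NF\le F'+\zeta.
\]
Since $F$ is Lipschitz, translating its argument by $\zeta$ changes $F+\tau$ by a factor of at most $1+C/n$. Adding $\zeta$ to a quantity that is at least $\tau$ changes it by a factor of at most $1+1/n$. Therefore $d_\tau(F',F)\le D+C/n$.\qed

\subsection{Proof of Lemma~\ref{lem:onestep}}

Fix $z=(s,a)$ and drop it from the notation. The definition of $\eps$ gives $n\eps\ge1$ and
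\begin{equation}\label{eq:moments}
\EB[\xi_x^2;|\xi_x|\le n\eps]\le n\eps^2,\qquad\EB[|\xi_x|;|\xi_x|>n\eps]\le\eps.
\end{equation}
By Cauchy--Schwarz, $|(Q'-Q)L_x|=|\EB g\xi_x|\le n^{-1/2}\sqrt{n\eps^2}+\eps=2\eps$.

For the second claim, allow $x=\pm\infty$, where $\xi_x=0$. Choose a grid of $O(n/\tau)$ points, including $\pm\infty$, between which $F_s$ increases by at most $\tau/n$. The numerator of $L_x$ is nondecreasing in $x$, and its mean increases no faster than $F_s$. The supremum of $|(\hQ-Q)L_x|$ is therefore at most twice its maximum on the grid, plus $1/n$. By the first claim, it remains to bound the maximum of $|(\hQ-Q')\xi_x|$ on the grid.

Put $v_j=\sup\{x:F_s(x)\le2^j\tau\}$ for $0\le j\le J=\lceil\log_2(1/\tau)\rceil$. Every $x$ has some $v_j\ge x$ with $F_s(v_j)+\tau\le2(F_s(x)+\tau)$. Thus $L_x\le\overline L:=2\max_jL_{v_j}$ for all $x$.

Let $E=\{\overline L>4n\eps\}$. On $E$, the maximizing index $j$ satisfies $\xi_{v_j}>n\eps$ and $\overline L\le4\xi_{v_j}$. By \eqref{eq:moments},
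\[
\EB\sup_x|\xi_x|\ind_E\le\EB\overline L\ind_E\le4(J+1)\eps.
\]
Outside $E$ we have $|\xi_x|\le4n\eps$, so $\EB\xi_x^2\ind_{E^c}\le5n\eps^2$. Under $Q'$, these expectations increase by a factor of at most $3/2$. Bernstein's inequality and a union bound over the grid give
\[
\EB'\max_x|(\hQ-Q')(\xi_x\ind_{E^c})|\le C\eps\log(n/\tau).
\]
The part on $E$ contributes at most $12(J+1)\eps$ in expectation.\qed

\subsection{Proof of Theorem~\ref{thm:limits}(iii)}\label{app:weibull}

Put $\beta'=\beta/(\beta-1)$, $\rho=1-\gamma^{\beta'}$ and $c_*=\rho^{\beta-1}$. We first show that
\begin{equation}\label{eq:weibull}
\log F_s(-x)\sim-bc_*x^\beta\qquad(x\to\infty).
\end{equation}
For $\theta,\vartheta\in(0,1)$ we have $C_\theta=\max_z\EB_{Q_z}\exp\{\theta b(R^-)^\beta\}<\infty$. Conditional Jensen inequalities give
\[
\EB\exp\Big\{\theta b\sum_t\vartheta^t(R_t^-)^\beta\Big\}\le C_\theta^{1/(1-\vartheta)}.
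\]
By H\"older's inequality,
\[
(G^-)^\beta\le\Big(\sum_t\gamma^{t\beta'}\vartheta^{-t/(\beta-1)}\Big)^{\beta-1}\sum_t\vartheta^t(R_t^-)^\beta.
\]
Markov's inequality, followed by $\theta,\vartheta\uparrow1$, gives the upper bound in \eqref{eq:weibull}.

For the lower bound, let $r_t=(1+\eta)\rho\gamma^{t/(\beta-1)}$. Then $\sum_t\gamma^tr_t=1+\eta$ and $\sum_tr_t^\beta=(1+\eta)^\beta c_*$. Fix $k$ with $\sum_{t<k}\gamma^tr_t>1$. For large $x$, we have $G\le-x$ whenever $R_t\le-r_tx$ for all $t<k$ and the return from time $k$ is at most $2C_0H$. The latter event has conditional probability at least $1/2$. The Markov property and $\eta\downarrow0$ prove \eqref{eq:weibull}.

Let $a_n=(b^{-1}\log n)^{1/\beta}$, and write $x=-ya_n$ and $R^-=ua_n$. Define $y_\kappa$ by $c_*y_\kappa^\beta=\kappa$. By \eqref{eq:weibull}, uniformly for $0\le y\le y_\kappa$ and bounded $u$,
\[
L_{z,x}\le n^{\Phi_y(u)+o(1)},\qquad\Phi_y(u)=c_*y^\beta-c_*\gamma^{-\beta}(y-u)_+^\beta.
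\]
The bound with $y=0$ also covers $x>0$, and the bound with $y=y_\kappa$ covers $x<-y_\kappa a_n$. The function $u^\beta-\Phi_y(u)$ is strictly convex on $[0,\infty)$. Direct substitution shows that it and its derivative vanish at $u=\rho y$. Thus $\Phi_y(u)\le u^\beta$, with equality only at that point.

Cutting a compact interval $I\subset[0,\infty)$ into short pieces gives, uniformly in $y$,
\begin{equation}\label{eq:laplace}
\EB[L_{z,x};u\in I]\le n^{\max_{u\in I}(\Phi_y(u)-u^\beta)+o(1)}.
\end{equation}
The range $u^\beta>\kappa+1$ contributes at most $n^{-1+o(1)}$, since $L_{z,x}\le n^\kappa$.

If $\rho\kappa<1$, choose $u_0$ with $\rho\kappa<u_0^\beta<1$. Then $(\rho y)^\beta=\rho c_*y^\beta\le\rho\kappa<u_0^\beta$. By \eqref{eq:laplace} and compactness, $\EB[L_{z,x};u>u_0]\le n^{-c}$ uniformly in $z,x$. On $\{u\le u_0\}$ we have $L_{z,x}\le n^{u_0^\beta+o(1)}$. Equation~\eqref{eq:epsbound} and Theorem~\ref{thm:general} give the upper bound.

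If $\rho\kappa>1$, choose $y<y_\kappa$ and $u_0$ with $1<u_0<\rho y$. Then $F_s(x)\gg\tau_n$, so $\sum_a\EB L_{(s,a),x}\to1$. By \eqref{eq:laplace}, the contribution of $\{u\le u_0\}$ tends to zero. Hence, for some $z$, the event $E=\{u>u_0\}$ satisfies
\[
\EB[L_{z,x};E]\ge\frac1{2|\gA|},\qquad Q_z(E)=o(1/n).
\]
It follows that $\EB[|\xi_{z,x}|;|\xi_{z,x}|>3n]\ge1/(2|\gA|)-o(1)$. By \eqref{eq:moments}, $\liminf_n\eps_n(\tau_n)>0$, and Theorem~\ref{thm:general} applies.\qed

\section{Omitted Proofs of the Tail Estimates}\label{app:geometry}

\subsection{Proof of Lemma~\ref{lem:geometry}}

Condition on the state--action path. The rewards are then independent, with densities between two constant multiples of $[r(1-r)]^{\alpha-1}$. For (a)--(c) we use only these bounds, which also hold throughout $\gB(1)$, and then average over paths.

The sum $R_0+\gamma R_1$ has a bounded continuous density, and hence so does $G$. Write $G=G_N+\gamma^NG'$, where $G_N=\sum_{t<N}\gamma^tR_t$ and $0\le G'\le H$. The density of $G_N$ is at least $c^N$ times the corresponding density for independent $\mathrm{Beta}(\alpha,\alpha)$ rewards. The latter is continuous and positive on $(0,H(1-\gamma^N))$. Taking $N$ large shows that $p_s$ is bounded below on compact subsets of $(0,H)$.

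We use the following scaling fact. Let $X,Y\ge0$ be independent, and let $0<\theta\le1$. Suppose that $\PB(X\le\theta y)\ge\theta^a\PB(X\le y)$ for all $y\le x$, and that $Y$ satisfies the same inequality with exponent $b$. Then $X+Y$ satisfies it with exponent $a+b$, because
\[
\PB(X/\theta+Y/\theta\le y)\ge\theta^a\PB(X+Y/\theta\le y)\ge\theta^{a+b}\PB(X+Y\le y).
\]
The same holds with all inequalities between probabilities reversed.

The distribution function $A$ of one reward satisfies $A(r)\asymp r^\alpha$ on $[0,1]$. Thus $rA'(r)\le b_1A(r)$ for almost every $r>0$, and $rA'(r)\ge b_2A(r)$ for almost every $r\le1/2$, with constants $b_1,b_2>0$. Integration gives
\[
A(\theta r)\ge\theta^{b_1}A(r)\quad(r>0),\qquad A(\theta r)\le\theta^{b_2}A(r)\quad(r\le1/2).
\]

(a) Let $N$ be the least integer with $\gamma^NH\le x/2$, so that $N\le C\log(eH/x)$. We have $x-\gamma^NG'\ge x/2$. The scaling fact for $G_N$, applied conditionally on $G'$, gives $F_s(x-u)\ge(1-2u/x)^{b_1N}F_s(x)$ for small $u>0$. Letting $u\downarrow0$ yields $p_s(x)\le2b_1NF_s(x)/x$.

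(b) For $x\le1/2$, let $N_0=\#\{t\ge0:\gamma^{-t}x\le1/2\}\ge c\log(eH/x)$. Apply the reversed scaling fact to the first $N_0$ terms, with exponent zero for the remaining sum. It gives $F_s(\theta x)\le\theta^{b_2N_0}F_s(x)$, and hence $xp_s(x)\ge b_2N_0F_s(x)$. The lower bound on compact sets covers the remaining $x\le x_1$. The second claim follows by also applying the first to the rewards $1-R_t$.

(c) With $N$ and $N_0$ as above,
\[
\prod_{t<N}c\Big(1\wedge\frac{\gamma^{-t}x}{2N}\Big)^\alpha\le F_s(x)\le\prod_{t<N_0}C(\gamma^{-t}x)^\alpha.
\]
Put $l=\log(1/x)$. Both $N$ and $N_0$ equal $l/\log(1/\gamma)+O(1)$. The logarithms of both products are therefore $-\alpha l^2/(2\log(1/\gamma))+O(l\log l)$.

(d) Write $\lambda=\lambda(x)$. For small $x$ and $r\ge0$, part (b) gives $F_{s'}((x-r)/\gamma)\le e^{-c\lambda r}F_{s'}(x/\gamma)$ for every $s'$. Among the pairs with $\pi(a\mid s)P(s'\mid s,a)>0$, choose one that maximizes $F_{s'}(x/\gamma)$. The Bellman equation gives
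\[
F_s(x)\le CF_{s'}(x/\gamma)\int_0^\infty e^{-c\lambda r}r^{\alpha-1}\,\mathrm dr\le C\lambda^{-\alpha}F_{s'}(x/\gamma).
\]
Since $1/(2\lambda)\le x/2$, part (a) gives $F_{s'}((x-r)/\gamma)\ge cF_{s'}(x/\gamma)$ for $r\le1/(2\lambda)$.

(e) By continuity and a subsequence argument, we may assume $x=x_n\to0$. Put $\lambda=\lambda(x)$ and $u=y_n-x$. Let $k_{s'}(r)$ be the joint density of $(R,S')$ from $s$ under $\pi$, and consider only the states with $k_{s'}\not\equiv0$. Then
\[
p_s(x+u)=\gamma^{-1}\sum_{s'}\int k_{s'}(r+u)\,p_{s'}((x-r)/\gamma)\,\mathrm dr.
\]
For small $y$, part (b) shows that $\log(\lambda(y)F_{s'}(y))$ has derivative at least $c\lambda(y)-2/y\ge c\lambda(y)/2$. Moreover, \eqref{eq:dom} and (a) give $F_{s'}((x+1/\lambda)/\gamma)\le C\lambda^\alpha F_s(x)$. Combining these facts with (a) and (b),
\[
p_{s'}((x-r)/\gamma)\le C\lambda^\alpha e^{-c\lambda r}p_s(x),\qquad r\ge-1/\lambda.
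\]
Substituting $r=v/\lambda$, we obtain for large $n$
\[
\Big|\frac{p_s(x+u)}{p_s(x)}-1\Big|\le C\sum_{s'}\int_{-1}^\infty\lambda^{\alpha-1}\big|k_{s'}(v/\lambda+u)-k_{s'}(v/\lambda)\big|e^{-cv}\,\mathrm dv.
\]
The integrand tends to zero for $v\ne0$, because $\lambda u\to0$ and each $w_e$ is continuous at $0$. It is bounded by $C(1+|v|)^{\alpha-1}e^{-cv}$, so dominated convergence applies.\qed

\subsection{Proof of Lemma~\ref{lem:perturb}}

The function $g_z$ is centered, $|g_z|\le\theta$, and $\EB g_z^2\le\theta^2Q_z(R\le\delta)\le C\theta^2\delta^\alpha$. The perturbation preserves the transition probabilities. It changes each conditional reward distribution function $A$ to
\[
A(r)-\theta[A(r\wedge\delta)-A(r)A(\delta)]\le A(r).
\]
Hence $F'\le F$, and so $F'=\gT'F'\le\gT'F$. With $Y=F_{S'}((x-R)/\gamma)$,
\[
(\gT'F)_s(x)\le(1+C\theta\delta^\alpha)F_s(x)-\theta\sum_a\pi(a\mid s)\,\EB_{Q_{s,a}}[Y;R\le\delta].
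\]
If $\lambda(x)\ge c_0/\delta$ and $\delta_0$ is small, Lemma~\ref{lem:geometry}(d) applies. It bounds the last sum below by
\[
c\min\{\delta,1/(2\lambda(x))\}^\alpha\lambda(x)^\alpha F_s(x)\ge c(c_0/2)^\alpha F_s(x).
\]
Decreasing $\delta_0$ proves the first inequality.

For the second, choose $x$ with $\lambda(x)=1/\delta$. By Lemma~\ref{lem:geometry}(a), $F_s(x-c'\theta\delta)>(1-c\theta)F_s(x)\ge F_s'(x)$ for a small $c'>0$. Thus $\Winf(F',F)\ge c'\theta\delta$.\qed

\section{Omitted Proofs of Asymptotic Analysis}\label{app:asymp}

Fix $s$ and $x$, and write $\lambda=\lambda(x)$, $K=\lambda^\alpha$ and $F_*=F_s(x)$. Note that $\lambda\ge1/x\ge1/H$. By Lemma~\ref{lem:geometry}(a),
\begin{equation}\label{eq:hazard}
F_s(x+u)\le e^{C\lambda u}F_*\quad(u\ge0),\qquad|F_s(y)-F_s(y')|\le C\lambda|y-y'|F_*,
\end{equation}
where $y$ and $y'$ are within $1/(2\lambda)$ of $x$. Define
\[
\delta_t=1\wedge\frac{\gamma^{-t/2}}\lambda,\qquad K_t=C_1\delta_t^{-\alpha}\le C(1+K\gamma^{t/2}).
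\]
On nonnegative nondecreasing families, \eqref{eq:dom} gives $\gT_i\le K_t\sU_{\delta_t}\gT$. A translation by $\delta_t$ at time $t$ moves the return by $\gamma^t\delta_t$, and $\sum_t\gamma^t\delta_t\le C/\lambda$. Hence
\begin{equation}\label{eq:totalshift}
F_s\Big(y+\sum_t\gamma^t\delta_t\Big)\le CF_*\qquad\text{for }|y-x|\le1/(4\lambda).
\end{equation}
The upper bounds below use only these facts, so they are uniform over $\gB(1)$.

\subsection{Proof of Lemma~\ref{lem:influence}}

Put $Y_t(y)=[\gT^t\gT_1F]_s(y)$. This function is nonnegative and nondecreasing, with mean $F_s(y)$. Let $t_0$ be the first $t$ with $\gamma^tH\le1/(4\lambda)$, so that $t_0\le C\log(eH\lambda)\le C\sqrt K$. Let $|y-x|\le1/(4\lambda)$.

By \eqref{eq:totalshift}, $Y_t(y)\le CK_tF_*$. Since $\sU_{-H}F\le\gT_1F\le\sU_HF$, the variable $Y_t(y)$ also lies between $F_s(y\pm\gamma^tH)$. Thus
\begin{equation}\label{eq:bt}
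|Y_t(y)-F_s(y)|\le b_tF_*,\qquad b_t=\begin{cases}CK_t,&t<t_0,\\ C\gamma^t\lambda,&t\ge t_0,\end{cases}
\end{equation}
and $\sum_t\sqrt{b_t}\le C\sqrt K$. Summing \eqref{eq:bt} gives $|\phi_1(s,x)|\le CKF_*$. The inequality $\EB X^2\le\|X\|_\infty\EB|X|$ gives
\[
\operatorname{Var}Y_t(x)\le2b_tF_*^2,\qquad
\operatorname{Var}(Y_t(y)-Y_t(x))\le4b_tF_*|F_s(y)-F_s(x)|.
\]
Minkowski's inequality and \eqref{eq:hazard} give the other two upper bounds.

For the lower bound, condition on all next states $(S_1^z)_z$. Each $Y_t(x)$ is then a sum of nonincreasing functions of the independent rewards $R_1^z$. By Chebyshev's association inequality, these variables are nonnegatively correlated. Keeping only $t=0$,
\[
\sigma_s^2(x)\ge\sum_{a,s'}\pi(a\mid s)^2P(s'\mid s,a)\operatorname{Var}\big[F_{s'}((x-R)/\gamma)\mid s,a,s'\big].
\]
For small $x$, take the pair from Lemma~\ref{lem:geometry}(d). Its variable is at least $cKF_*$ with conditional probability at least $c/K$. It vanishes on $\{R>x\}$, which has conditional probability at least $1/2$. Its variance is therefore at least $cKF_*^2$.

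For $x$ in a compact subset of $(0,H)$, the right side is continuous in $x$. It is positive because $((x-1)/\gamma,x/\gamma)$ meets $(0,H)$, where $F_{s'}$ is strictly increasing. This covers the remaining $x\le x_1$.\qed

\subsection{Proof of Lemma~\ref{lem:bahadur}}

Let $N=O(\log n)$ be the least integer with $\gamma^NH\le n^{-2}$, and let $|y-x|\le n^{-2}$. If the constant $c$ in the lemma is small, then $n\ge4$ and $\lambda\le n$. Thus $n^{-2}\le1/(4\lambda)$ and $N\ge t_0$.

\paragraph{Expansion.}
For $J\subset\{0,\dots,N-1\}$ and $\mathbf i\in\{1,\dots,n\}^J$, put
\[
h_J(\mathbf i)=[A_0\cdots A_{N-1}F]_s(y),\qquad
A_t=\begin{cases}\gT_{i_t}-\gT,&t\in J,\\ \gT,&t\notin J.\end{cases}
\]
Let $V_J=n^{-|J|}\sum_{\mathbf i}h_J(\mathbf i)$. Then $[\hT^NF]_s(y)=\sum_JV_J$ and $V_\emptyset=F_s(y)$. By \eqref{eq:bt}, the sum over $|J|=1$ differs from $\bar\phi(s,y)$ by at most $\sum_{t\ge N}b_tF_*\le CF_*/n$.

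\paragraph{Repeated samples.}
Let $|J|=k$. We have
\[
\EB V_J^2=n^{-2k}\sum_{\mathbf i,\mathbf i'}\EB[h_J(\mathbf i)h_J(\mathbf i')].
\]
Each term has $2k$ positions, two at each time in $J$. Partition the positions into blocks according to their sample index. If some block is a singleton, the term vanishes, since $\gT_i-\gT$ has mean zero. Otherwise, call an earliest position of each block its leader, breaking ties in favor of $\mathbf i$. Let $M$ be the set of positions that are not leaders.

To bound $|h_J|$, replace each $\gT_i-\gT$ by $\gT_i+\gT$. At a position in $M$ with time $t$, further replace $\gT_i+\gT$ by $2K_t\sU_{\delta_t}\gT$. These replacements give upper bounds, because all the resulting operators preserve order and map nonnegative nondecreasing families to such families. The remaining random operators sit at the leaders and have distinct indices. Taking expectations turns each of them into $2\gT$. We then move the translations to the left by \eqref{eq:commute}, and use $\gT F=F$ and \eqref{eq:totalshift}. This gives
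\[
\EB|h_J(\mathbf i)h_J(\mathbf i')|\le C4^kF_*^2\prod_MK_t,
\]
where the product runs over the times of the positions in $M$.

\paragraph{Counting.}
Fix $M$. A position at time $t$ has at most $2t+2$ choices of leader, and the leaders have at most $n^{2k-|M|}$ choices of indices. For $t<N$,
\[
\frac{(2t+2)K_t}n\le\omega_t:=\frac{C(K\gamma^{t/4}+N)}n.
\]
The sequence $\omega_t$ is nonincreasing, and it is at most one if $c$ is small. The total contribution of $M$ to $\EB V_J^2$ is at most $C4^kF_*^2\prod_M\omega_t$.

Each block has a leader at some time $t$ and another position at a time $t'\ge t$, and $\omega_{t'}\le\sqrt{\omega_t\omega_{t'}}$. At any further position of the block we use $\omega\le\sqrt\omega$. Multiplying over the blocks gives $\prod_M\omega_t\le\prod_{t\in J}\omega_t$. There are at most $4^k$ sets $M$, so
\[
\|V_J\|_2\le CF_*\prod_{t\in J}4\sqrt{\omega_t}.
\]
Put $\Omega=4\sum_{t<N}\sqrt{\omega_t}$. Then $\Omega^2\le C(K+N^3)/n\le1$, and
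\[
\sum_{|J|\ge2}\|V_J\|_2\le CF_*(e^\Omega-1-\Omega)\le CF_*\,\frac{K+N^3}n.
\]

\paragraph{Removing the truncation.}
Since $\hF=\hT^N\hF$ and $\sU_{-H}F\le\hF\le\sU_HF$, the value $\hF_s(x)$ lies between the two values $[\hT^NF]_s(x\pm n^{-2})$. At $y=x\pm n^{-2}$, equation~\eqref{eq:hazard} and Lemma~\ref{lem:influence} give
\[
|F_s(y)-F_*|\le CF_*/n,\qquad\|\bar\phi(s,y)-\bar\phi(s,x)\|_2\le C\sqrt K\,F_*/n.
\]
Both values are therefore within $CF_*(K+N^3)/n$ of $F_*+\bar\phi(s,x)$ in $L^2$. This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:reward}}\label{app:reward}

Fix $e$ and condition on its number $k$ of observations. On $\{\Delta\le1/2\}$ we have $k\asymp n$. In distribution, $\hq_e(v)=q_e(V(v))$ with $V(v)=\Gamma_{\lceil kv\rceil}/\Gamma_{k+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables.

For $0\le\nu<1$, put $M_\nu=1+\max_{j\le k+1}j^{-\nu}|\Gamma_j-j|$. Then
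\[
|V(v)-v|\le CM_\nu(kv)^\nu/\Gamma_{k+1},\qquad v\ge1/k.
\]
The H\'ajek--R\'enyi inequality gives $M_\nu=O_\PB(k^{1/2-\nu})$ for $\nu<1/2$ and $M_\nu=O_\PB(1)$ for $\nu>1/2$. The law of the iterated logarithm gives $M_{1/2}=O_\PB(\sqrt{\log\log k})$.

The density bounds imply that the derivative of $q_e$ is at most $C(v^{1/\alpha-1}+(1-v)^{1/\alpha-1})$. Hence $|q_e(v')-q_e(v)|\le C|v'-v|v^{1/\alpha-1}$ for $v\le1/2$ and all $v'\in[0,1]$. For $v<1/k$, both $q_e(v)$ and $\hq_e(v)$ are $O_\PB(k^{-1/\alpha})$. Therefore, uniformly in $v\le1/2$,
\[
|\hq_e(v)-q_e(v)|\le O_\PB(k^{\nu-1})\,M_\nu\,v^{\nu-1+1/\alpha}+O_\PB(k^{-1/\alpha}).
\]
The range $v>1/2$ is symmetric, and only the two-sided density bounds have been used. Taking $\nu=1-1/\alpha$ proves the first claim. For $\alpha<2$, taking $1-1/\alpha<\nu<1/2$ proves the second.\qed

\end{document}
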